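# How Superhuman Is the Subdominance Minimizer? A Sharp, Dimension-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdominance minimization trains an imitator to Pareto dominate its demonstrations by minimizing a hinge loss with learned slopes. Existing bounds certify how often the learned behavior dominates, but do not say how much better another available behavior could have done. We answer this exactly when the demonstrations' cost features have a log-concave distribution. If the best behavior fails to dominate with probability $p^*<1/e$, the minimizer of max-aggregated subdominance fails with probability at most $\psi(ep^*)\le(e-1)p^*$, for an explicit function $\psi$. The bound does not depend on the number of features $K$, and it is tight for every $p^*$. We extend it to finite samples and show that, for convex control problems, every stationary point of the objective is either nearly optimal or nearly degenerate. In contrast, sum aggregation loses a factor of order $K$. If only the trajectories are log-concave and the features are convex, the worst ratio of subdominance to failure probability is $(1+o(1))\sqrt{2K\ln K}$.

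## 1. Introduction

An imitator whose behavior is no worse than a demonstration in every cost feature is no worse under any trade-off of those features. Ziebart et al. (2022) call the probability of this event the **superhuman percentile**. They pursue it by minimizing a hinge surrogate, the **subdominance**, jointly over the behavior and one hinge slope per feature. We ask how much of the attainable percentile this substitution gives up.

One might expect the loss to grow with the number of features. Each feature has its own margin, and every demonstration inside any margin is penalized. With many features, the narrowly dominated demonstrations could far outnumber the undominated ones. The surrogate would then mostly count the wrong demonstrations.

We show that learning the slopes prevents this for log-concave demonstrations. Every behavior has **balanced margins**: moving all $K$ thresholds by $t$ times these margins multiplies the probability of failing to dominate by at most $e^t$. The optimized subdominance is therefore at most $e$ times the failure probability, whatever the number of features and their correlations. Combining this with a reverse inequality gives the exact worst-case percentile of the learned behavior. For example, if some available behavior is 90% superhuman, then the subdominance minimizer is at least 86% superhuman.

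The analysis also separates two variants of the method. The guarantee holds when per-feature losses are aggregated by their maximum. It fails by a factor of order $K$ for their sum, which is the aggregation used in the original experiments.

## 2. Problem Formulation & Related Work

### 2.1. Superhuman Imitation Task

We consider a single task with $K$ cost features. A random demonstration $\tilde\xi$ has feature vector $X=\mathbf f(\tilde\xi)$. The imitator selects a feature vector $x$ from a nonempty set $\mathcal X\subseteq\mathbb R^K$. In minimally subdominant inverse optimal control (MinSub IOC), $\mathcal X$ consists of the features of trajectories that are optimal for some nonzero cost weights $\mathbf w\succeq\mathbf 0$. Our upper bounds allow any $\mathcal X$ unless stated otherwise.

The **failure rate** of $x\in\mathbb R^K$ and its best attainable value are
$$p(x)=P(X_k<x_k\text{ for some }k),\qquad p^*=\inf_{x\in\mathcal X}p(x).$$
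Thus $x$ is $(1-p(x))$-superhuman. The expected max-aggregated subdominance and its optimized values are
$$L(x,\alpha)=\mathbb E\max_k\big[\alpha_k(x_k-X_k)+1\big]_+,\qquad S(x)=\inf_{\alpha\succeq\mathbf 0}L(x,\alpha),\qquad S^*=\inf_{x\in\mathcal X}S(x).$$
Minimizing $S$ is the population version of MinSub IOC without regularization. Replacing $\max_k$ by $\sum_k$ defines $S^\Sigma$. For every distribution, $p\le S\le\min(1,S^\Sigma)$.

### 2.2. Guarantees for Outperformance Methods

Ziebart et al. (2022) bound the failure rate using the number of support vectors or the sample moments of the subdominance. Their objective has since been applied to fair classification (Memarrast et al., 2023) and stochastic policies (Shah et al., 2025). These bounds do not involve $p^*$. The Fisher consistency theorem of Ziebart et al. does compare with the best behavior, but it also learns arbitrary increasing transformations of the features, which turn the hinge into the zero-one loss. Kitaoka (2026) proves generalization bounds for a related objective, for weights that outperform all observations.

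For the hinge itself, some distributional assumption is needed. Let $K=1$, and let $X-x$ equal $-1$ with probability $q$ and $q$ otherwise. Then $p(x)=q$, while Jensen's inequality gives $S(x)=1$. This is the same score as a behavior that dominates nothing.

### 2.3. Buffered Probabilities & Chance Constraints

For $K=1$, $S(x)$ is the buffered failure probability (Rockafellar & Royset, 2010), which Norton et al. (2017) connect to support vector machines. In this case $S\le ep$ is classical for log-concave tails. It is due to Kemperman (see Shorack & Wellner, 1986) and was generalized by Pinelis (1998). It is closely related to Grünbaum's inequality (Grünbaum, 1960; Lovász & Vempala, 2007). Applying it feature by feature gives $S\le eKp$, the best previous bound we know for general log-concave demonstrations.

For $K>1$, the slopes correspond to the scaling parameters that Chen et al. (2010) use in the conditional value-at-risk (CVaR) approximation of joint chance constraints. Zymler et al. (2013) show that optimal scaling is exact for the worst case over distributions with given first and second moments. Blanchet et al. (2024) and Deo & Murthy (2025) study the cost of the CVaR approximation as the risk level tends to zero. Shen & Jiang (2021) use log-concavity to obtain global convergence for a different, Wasserstein-robust formulation. Our bounds concern a single distribution, are non-asymptotic, and are uniform in $K$.

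## 3. Calibration of Subdominance Minimization

We first construct balanced margins (§3.1) and use them to determine the worst-case superhuman percentile (§3.2). We then treat finite samples (§3.3) and local optimization (§3.4). Proofs are in Appendix A.

### 3.1. Log-Concavity & Balanced Margins

**Definition 1** (Log-concave demonstrations)**.** *Demonstrations are **log-concave** if no $X_k$ is almost surely constant and the law $\mu$ of $X$ satisfies*
$$\mu\big((1-\tau)A+\tau B\big)\ge\mu(A)^{1-\tau}\mu(B)^{\tau}$$
*for all compact sets $A,B$ and all $\tau\in(0,1)$.*

Examples include Gaussians with arbitrary correlations, products of exponentials, uniform distributions on convex bodies, and restrictions of these to convex sets. We assume log-concave demonstrations throughout §3.

The **margins** of positive slopes $\alpha$ are $m_k=1/\alpha_k$. In these terms, the subdominance integrates the failure rate along a line (§A.1):
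$$L(x,\alpha)=\ell(x,m),\qquad\text{where}\qquad \ell(x,m)\triangleq\int_{-\infty}^{1}p(x+tm)\,dt.\tag{1}$$
Learning the slopes amounts to choosing this line. Our central result is that a good line always exists.

**Theorem 2** (Balanced margins)**.** *For every $x$ with $p(x)<1$, there is $m\succeq\mathbf 0$ such that*
$$p(x+tm)\le e^{t}\,p(x)\qquad\text{for all }t\in\mathbb R.$$

The undominated demonstrations form a union of half-spaces, which is not convex, so log-concavity does not apply to them directly. We assign each demonstration to the feature minimizing $(X_k-x_k)/m_k$. This divides the union into $K$ convex pieces, each with probability log-concave in $t$. The pieces depend on $m$, and we find an $m$ for which all $K$ probabilities have logarithmic derivative one at $t=0$.

### 3.2. The Worst-Case Superhuman Percentile

For $s\in[0,1]$, define
$$\psi(s)=1-e^{-h(s)},\qquad h(s)=1+\frac{1-s}{s}\ln(1-s)=\sum_{n\ge1}\frac{s^n}{n(n+1)},$$
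using the series at the endpoints. The function $\psi$ is increasing and convex. It satisfies $s/2\le\psi(s)\le(1-1/e)s$ and $\psi(s)=s/2+O(s^2)$.

**Theorem 3.** *For every $x$, $S(x)\le e\,p(x)$. If $S(x)<1$, then also $p(x)\le\psi(S(x))$.*

At optimal positive slopes, $S(x)$ equals the population frequency of support vectors (Lemma 10). So whenever $0<S(x)<1$, the undominated demonstrations make up a fraction between $1/e$ and $1-1/e$ of the support vectors.

**Theorem 4** (Main guarantee)**.** *If $p^*<1/e$, every minimizer $\hat x$ of $S$ over $\mathcal X$ satisfies*
$$p(\hat x)\le\psi(e\,p^*)\le(e-1)\,p^*.\tag{2}$$
*Both the bound and the threshold are tight for MinSub IOC with $K=2$:*

1. *For each $q\in(0,1/e)$, the supremum of $p(\hat x)$ over tasks with $p^*=q$ is $\psi(eq)$.*
2. *For each $q\in(1/e,1)$, some task with $p^*=q$ has a minimizer with $p(\hat x)=1$.*

As $p^*\to0$, the worst-case ratio $p(\hat x)/p^*$ tends to $e/2\approx1.36$. Table 1 lists some values of the guarantee.

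| Best attainable percentile | 99% | 95% | 90% | 80% | 70% | below $1-1/e$ |
|---|---|---|---|---|---|---|
| Guaranteed percentile | 98.6% | 93.1% | 86.0% | 71.0% | 53.9% | 0% |

*Table 1. Worst-case superhuman percentile of the subdominance minimizer, rounded down.*

Log-concave distributions have light tails, whereas human data can include very poor demonstrations. Such demonstrations affect only the constant.

**Corollary 5.** *Suppose each demonstration is selected with probability $\eta<1$, independently of its features, and the features of selected demonstrations are increased arbitrarily. With $p$, $p^*$ and $S$ all computed for the degraded distribution, every minimizer of $S$ satisfies $p(\hat x)\le e\,p^*/(1-\eta)$.*

The results also cover the relative subdominance, whose hinge is $[\alpha_k(x_k/X_k-1)+1]_+$. For positive features, this is the absolute hinge for the features $-1/f_k$ with slope $\alpha_kx_k$. The upper bounds of §3.1–3.3 therefore apply to it whenever $(1/X_1,\dots,1/X_K)$ is log-concave.

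### 3.3. Generalization Bounds

Let $L_N$ be the average subdominance on $N$ IID demonstrations. The next bound needs no restriction on the slopes, the size of the features, or the complexity of $\mathcal X$.

**Theorem 6.** *For $\delta\in(0,1)$, let*
$$\epsilon_N=\frac{K\ln(2N+1)+\ln(8/\delta)}{N},\qquad s_N=\big(\sqrt{e\,p^*}+5\sqrt{\epsilon_N}\big)^2,$$
*and suppose $s_N<1$. With probability at least $1-\delta$, every $(\hat x,\hat\alpha)$ that minimizes $L_N$ over $\mathcal X\times\mathbb R^K_{\ge0}$ to within $1/N$ satisfies $p(\hat x)\le\psi(s_N)$.*

### 3.4. Stationary Points

The objective is convex in $x$ and in $\alpha$ separately, but not jointly, so local optimization might miss the minimizer in Theorem 4. Suppose that $\mathcal U=\mathcal X+\mathbb R^K_{\ge0}$ is convex. This holds when convex features are evaluated on a convex set of trajectories, as in linear-quadratic regulation.

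We call $(x,m)\in\mathcal U\times\mathbb R^K_{>0}$ **stationary** if the lower directional derivative of $\ell$ toward every other point of this set is nonnegative. Local minima are stationary. When $X$ has a density, so are the fixed points of exact alternating minimization.

**Theorem 7.** *If $\mathcal U$ is convex, the value $\sigma=\ell(x,m)$ of any stationary point satisfies $\sigma\le1$ and*
$$\sigma(1-\sigma)\le S^*\le e\,p^*.$$
*Hence either $\sigma\le S^*+4(S^*)^2$ or $\sigma\ge1-2S^*$. Any stationary point with $\sigma\le1/2$ has $p(x)\le\frac e2p^*+O\big((p^*)^2\big)$, with an absolute implied constant.*

The degenerate choice $\alpha=\mathbf 0$ has value one. When $p^*$ is small, every stationary value is therefore close to the global minimum or close to this degenerate value.

## 4. Sum Aggregation & Convex Cost Features

The guarantee in §3 relies on max aggregation and on joint log-concavity of the features. We now quantify the effect of changing each.

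### 4.1. Sum-Aggregated Subdominance

**Theorem 8.** *For log-concave demonstrations with $eKp^*<1$, every minimizer $\hat x^\Sigma$ of $S^\Sigma$ satisfies $p(\hat x^\Sigma)\le\psi(eKp^*)$. Conversely, let $K\ge2$ and $0<e(K-1)q<1$. There are log-concave MinSub IOC tasks with $p^*=q$ in which $p(\hat x^\Sigma)$ is arbitrarily close to*
$$\psi\big(e(K-1)q\big)\ge\tfrac e2(K-1)\,q.$$

The loss comes from redundant features. The sum charges an undominated demonstration once for each feature in which it is better, while the percentile counts it only once.

### 4.2. Convex Features of Log-Concave Trajectories

With linear dynamics and convex features, the maximum entropy model of demonstrations (Ziebart et al., 2008) makes the *trajectory* log-concave. Its feature vector need not be. Max aggregation still improves on the factor $eK$ in this setting, but some dependence on $K$ remains. Define
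$$C_K=1+\min_{r>0}\frac{1+\ln K+K(e^r-1-r)}{r}.$$
Then $C_1=e$, $C_6<7.7$, and $C_K=(1+o(1))\sqrt{2K\ln K}$.

**Theorem 9.** *Let $\tilde\xi$ have a log-concave law on $\mathbb R^n$, and let $f_1,\dots,f_K:\mathbb R^n\to\mathbb R_{\ge0}$ be convex. If $P(X_k=x_k)=0$ for all $k$, then*
$$S(x)\le C_K\,p(x).$$
*For $K\ge2$, the constant cannot be replaced by anything smaller than $1+\sqrt{2KH_K}$, where $H_K=\sum_{j=1}^K1/j$. The optimal constant is therefore $(1+o(1))\sqrt{2K\ln K}$.*

## 5. Discussion & Future Work

For log-concave demonstrations, learned slopes make the max-aggregated subdominance track the failure rate within constants that do not depend on the number of features. This gives a reason to prefer max aggregation when features are numerous or redundant. Theorem 2 also has a consequence outside imitation learning: a conditional form of Grünbaum's inequality (Appendix B).

Our analysis concerns one task with unregularized slopes. It does not cover slopes shared across dissimilar tasks, or the convergence of the pseudo-gradient updates of Ziebart et al. (2022). We do not know whether the nearly degenerate stationary points allowed by Theorem 7 can be suboptimal. The lower bound in Theorem 9 uses piecewise linear features and a failure rate exponentially small in $K$, so better bounds may hold for quadratic features of Gaussian trajectories.

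## A. Proofs

### A.1. Preliminaries

We use the following standard facts (Prékopa, 1973; Borell, 1975). A log-concave density defines a log-concave law. Products and affine images of log-concave laws are log-concave. A nonconstant log-concave real variable has a density and a finite mean. By inner regularity, $\mu(C)\ge\mu(A)^{1-\tau}\mu(B)^\tau$ for all Borel sets with $C\supseteq(1-\tau)A+\tau B$.

For log-concave demonstrations, it follows that $1-p(x)=P(X\succeq x)$ is a log-concave function of $x$. The function $p$ is also uniformly continuous, because the marginal distribution functions are.

**The identity (1).** For any distribution and any $m\succ\mathbf 0$, let $V=\min_k(X_k-x_k)/m_k$. Then $P(V<t)=p(x+tm)$, and
$$L(x,\alpha)=\mathbb E[1-V]_+=\int_{-\infty}^1P(V<t)\,dt.$$
If some $\alpha_k=0$, then $L(x,\alpha)\ge1$.

**Zero margins.** If $P(X_k=x_k)=0$ for all $k$, then
$$S(x)\le\ell(x,m)\qquad\text{for all }m\succeq\mathbf 0.\tag{3}$$
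To see this, assume $\ell(x,m)<\infty$. Then $X_k>x_k$ almost surely whenever $m_k=0$. Replacing these zero margins by $\varepsilon$ leaves the integrand in (1) unchanged for $t\le0$. For $0<t\le1$, it adds at most $\sum_{k:m_k=0}P(X_k<x_k+\varepsilon)$, which tends to zero with $\varepsilon$.

**Properties of $\psi$.** We have $\psi''=e^{-h}(h''-h'^2)$. The coefficient of $s^n$ in $h''$ is $\frac{n+1}{n+3}$. In $h'^2$ it is
$$\sum_{i+j=n}\frac1{(i+2)(j+2)}\le\frac{n+1}{2n+4}.$$
So $\psi$ is convex. Its stated bounds follow from $\psi(0)=0$, $\psi'(0)=1/2$ and $\psi(1)=1-1/e$.

**Lemma 10.** *Let demonstrations be log-concave.*

*(a) For $m\succ\mathbf 0$, the function $c\mapsto\ell(x,cm)$ is differentiable on $(0,\infty)$. If its derivative vanishes at $c=1$, then $\ell(x,m)=p(x+m)$.*

*(b) If $S(x)<s<1$, there is $m\succ\mathbf 0$ with $\ell(x,m)\le s$ and $p(x+m)\le s$.*

*Proof.* Let $G(t)=p(x+tm)$ and $\Lambda(c)=\ell(x,cm)=c^{-1}\int_{-\infty}^cG$. Then $\Lambda'(c)=(G(c)-\Lambda(c))/c$, which gives (a).

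For (b), start from $m$ with $\Lambda(1)<s$. If $G(0)>0$, then $\Lambda(c)\to\infty$ as $c\to0$ and $\Lambda(c)\to1$ as $c\to\infty$. So $\Lambda$ has a minimizer $c$, at which $G(c)=\Lambda(c)<s$. If $G(0)=0$, then $\Lambda(c)\le G(c)\le s$ for small $c$. In both cases $cm$ has the required properties. □

### A.2. Balanced Margins

*Proof of Theorem 2.* Translate so that $x=\mathbf 0$. We first treat $Y=X+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector. The vector $Y$ is log-concave with an everywhere positive density. Let $p_\varepsilon$ denote its failure rate.

**Step 1: Convex pieces.** For $m\succ\mathbf 0$, define
$$G_k(t)=P\Big(\frac{Y_k}{m_k}<t\ \text{ and }\ \frac{Y_k}{m_k}\le\frac{Y_j}{m_j}\text{ for all }j\Big).$$
Ties have probability zero, so $\sum_kG_k(t)=p_\varepsilon(tm)$. The defining inequalities are linear in $(Y,t)$, so each $G_k$ is log-concave.

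Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Conditioning on $X$ gives $G_k(t)=\int_{-\infty}^{tm_k}g_k(u)\,du$, where
$$g_k(u)=\mathbb E\Big[\frac1\varepsilon\,\varphi\Big(\frac{u-X_k}{\varepsilon}\Big)\prod_{j\ne k}\Phi\Big(\frac{X_j-um_j/m_k}{\varepsilon}\Big)\Big].$$
This function is continuous. Its value $a_k=g_k(0)$ is positive and *does not depend on $m$*. Therefore
$$G_k'(0)=a_km_k.\tag{4}$$

**Step 2: Balancing.** We use a potential of the kind that prescribes cell masses in semi-discrete optimal transport (Aurenhammer et al., 1998). Write $m_k=e^{-\theta_k}$ and $U_k=[-Y_k]_+$, and let $\mathcal E=\{\max_kU_k>0\}$. Define
$$J(\theta)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,\ln\frac{\max_ke^{\theta_k}U_k}{\max_kU_k}\Big]+\sum_ka_ke^{-\theta_k}.$$
The logarithm is 1-Lipschitz in $\theta$ for the maximum norm. It lies between $\theta_{\min}=\min_k\theta_k$ and $\max_k\theta_k$. It equals $\theta_k$ on the event that only $U_k$ is positive, which has some probability $\pi_k>0$. Thus
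$$J(\theta)\ge P(\mathcal E)\,\theta_{\min}+\big(\min_ka_k\big)e^{-\theta_{\min}}+\sum_k\pi_k(\theta_k-\theta_{\min}).$$
The right side tends to infinity with $\|\theta\|$, so $J$ has a minimizer.

On $\mathcal E$, the index maximizing $e^{\theta_k}U_k$ is almost surely unique, and it is the index minimizing $Y_k/m_k$. Dominated convergence gives
$$\partial J/\partial\theta_k=G_k(0)-a_km_k.$$
By (4), the minimizer has $G_k'(0)=G_k(0)>0$ for every $k$. The concave function $\ln G_k$ lies below its tangent at zero, so $G_k(t)\le e^tG_k(0)$. Summing over $k$, we obtain margins $m^\varepsilon$ with
$$p_\varepsilon(tm^\varepsilon)\le e^t\,p_\varepsilon(\mathbf 0)\qquad\text{for all }t.\tag{5}$$

**Step 3: Removing the smoothing.** Since $p_\varepsilon(z)=\mathbb E\,p(z-\varepsilon Z)$ and $p$ is uniformly continuous, $p_\varepsilon\to p$ uniformly as $\varepsilon\to0$. Choose $t_0>0$ and $c<1$ with $e^{t_0}p(\mathbf 0)<c$. For small $\varepsilon$, (5) gives
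$$P(X_k<t_0m_k^\varepsilon)\le p(t_0m^\varepsilon)\le c\qquad\text{for all }k.$$
So $m^\varepsilon$ stays bounded, and a subsequence converges to some $m\succeq\mathbf 0$. Passing to the limit in (5) completes the proof. □

### A.3. The Worst-Case Superhuman Percentile

The reverse inequality uses a comparison with the exponential distribution, a standard technique for increasing hazard rates (Barlow & Proschan, 1975). We prove it for a truncated integral, as needed in §A.4.

For $s\in(0,1)$, let $u=-\ln(1-s)$ and $\kappa(v)=v-1+e^{-v}$. The function $\kappa$ is convex, with $\kappa'(u)=s$ and $\kappa(u)=u-s=s(u-h(s))$. Its tangent at $u$ therefore gives
$$\kappa\big(h(s)+b\big)\ge sb\quad\text{for all }b>0,\qquad\text{with equality at }b=u-h(s)>0.\tag{6}$$

**Lemma 11.** *Let demonstrations be log-concave, $m\succ\mathbf 0$, and $s\in(0,1)$. If $\int_{-1}^1p(x+tm)\,dt\le s$, then $p(x)\le\psi(s)$.*

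*Proof.* Write $G(t)=p(x+tm)$ and $h=h(s)$. Since $G(0)\le\int_0^1G<1$, the function $R=-\ln(1-G)$ is finite near zero. It is convex, nondecreasing and nonnegative, so $R(t)\ge[R(0)+bt]_+$ for some $b\ge0$.

Suppose $p(x)>\psi(s)$, which means $R(0)>h$. Then
$$\int_{-1}^1G>I(b)\triangleq\int_{-1}^1\big(1-e^{-[h+bt]_+}\big)\,dt.$$
For $b\ge h$, we have $I(b)=\kappa(h+b)/b\ge s$ by (6). For $0\le b\le h$, the value $I(b)=2-2e^{-h}\int_0^1\cosh(bt)\,dt$ is nonincreasing in $b$, so $I(b)\ge I(h)\ge s$. Either case contradicts the hypothesis. □

*Proof of Theorem 3.* The first claim is trivial if $p(x)=1$. Otherwise, Theorem 2 and (3) give
$$S(x)\le\int_{-\infty}^1e^tp(x)\,dt=e\,p(x).$$
If $S(x)<s<1$, some $m\succ\mathbf 0$ has $\ell(x,m)\le s$. Lemma 11 gives $p(x)\le\psi(s)$, and we let $s\downarrow S(x)$. □

*Proof of Theorem 4.* By Theorem 3, $S(\hat x)=S^*\le ep^*<1$, and hence $p(\hat x)\le\psi(ep^*)$. This proves (2).

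For tightness we construct two log-concave real variables. For a real variable $Y$, write $S[Y]=\inf_{\alpha\ge0}\mathbb E[1-\alpha Y]_+$.

**A variable with large subdominance.** For $q\in(0,1)$ and $\varepsilon>0$, let $Y_1$ have distribution function
$$\Gamma(t)=\min\big\{1,\,[(q+\varepsilon)e^t-\varepsilon]_+\big\}.$$
It is bounded and log-concave, and $P(Y_1<0)=q$. Let $\Gamma_0(t)=\min(1,qe^t)$. Then $\Gamma\ge\Gamma_0$ on $[0,\infty)$, and
$$\int_{-\infty}^0\Gamma=(1-\zeta)q=(1-\zeta)\int_{-\infty}^0\Gamma_0,\qquad\text{where }\zeta=\frac\varepsilon q\ln\Big(1+\frac q\varepsilon\Big).$$
Note that $\zeta\to0$ as $\varepsilon\to0$.

If $q<1/e$, the convex function $c\mapsto\int_{-\infty}^c\Gamma_0$ has tangent $c\mapsto eqc$ at $c=1$. Hence $c^{-1}\int_{-\infty}^c\Gamma\ge(1-\zeta)eq$ for every margin $c>0$, and
$$S[Y_1]\ge(1-\zeta)\,eq.\tag{7}$$
If $q>1/e$, then for small $\varepsilon$,
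$$\mathbb EY_1=\int_0^\infty(1-\Gamma)-\int_{-\infty}^0\Gamma\le\ln(1/q)-1+\zeta q<0.$$
In that case $S[Y_1]=1$ by Jensen's inequality.

**A variable with small subdominance.** For $s\in(0,1)$, let $Y_2=T-h(s)$, where $T$ is a standard exponential variable independent of $Y_1$. Then $P(Y_2<0)=\psi(s)$. Its expected hinge at margin $b$ is $\kappa(h(s)+b)/b$, so $S[Y_2]=s$ by (6).

**The task.** Let $X=(M+Y_1,M+Y_2)$, with $M$ so large that both coordinates exceed $M/2$ on the support. Consider a one-step decision process whose actions realize each point of this support, as well as $x^{(1)}=(M,0)$ and $x^{(2)}=(0,M)$.

For nonzero $\mathbf w\succeq\mathbf 0$, the cheaper of $x^{(1)},x^{(2)}$ costs at most $(w_1+w_2)M/2$, which is less than every other action. So $\mathcal X=\{x^{(1)},x^{(2)}\}$. A feature in which the behavior has value zero incurs no loss at slope $2/M$. Therefore
$$p(x^{(1)})=q,\quad S(x^{(1)})=S[Y_1],\qquad p(x^{(2)})=\psi(s),\quad S(x^{(2)})=s.$$

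For claim 1, take any $s\in(2q,eq)$ and then $\varepsilon$ small. We have $p^*=q$, because $\psi(s)\ge s/2>q$. By (7), $x^{(2)}$ is the unique minimizer of $S$. Its failure rate tends to $\psi(eq)$ as $s\uparrow eq$.

For claim 2, take $Y_2$ uniform on $[-1,0]$ instead, and $\varepsilon$ small. Both behaviors then have $S=1$, and $p(x^{(2)})=1$. □

*Proof of Corollary 5.* Let $p_0$ and $S_0$ refer to the original distribution. Increasing the demonstrations' features decreases every hinge, so $S\le S_0$. The unselected demonstrations give $p\ge(1-\eta)p_0$. By Theorem 3,
$$p\le S\le S_0\le e\,p_0\le\frac{e\,p}{1-\eta}$$
at every $x$, which implies the claim. □

### A.4. Generalization Bounds

*Proof of Theorem 6.* Write $\epsilon=\epsilon_N$, and note that $1/N\le\epsilon/3$.

**The empirical optimum is small.** Choose $x^\circ\in\mathcal X$ such that $a=e\,p(x^\circ)$ satisfies $\sqrt a\le\sqrt{ep^*}+\frac12\sqrt\epsilon$. Then $a<1$. Let $m^\circ$ be the margins that Theorem 2 provides for $x^\circ$.

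Features with $m_k^\circ=0$ satisfy $X_k>x_k^\circ$ almost surely, so sufficiently large slopes remove their loss on the sample. Let $W$ be the largest hinge over the remaining features, with slopes $1/m^\circ_k$, and set $W=0$ if there are none. Then $\inf L_N$ is at most the sample mean $\overline W$.

For $w>0$,
$$P(W>w)\le p\big(x^\circ+(1-w)m^\circ\big)\le ae^{-w}.$$
So $\mathbb Ee^{\lambda W}\le1+a\lambda/(1-\lambda)$ for $0<\lambda<1$. For $y>a$, Chernoff's bound gives
$$P(\overline W\ge y)\le\inf_{0<\lambda<1}e^{-N(\lambda y-a\lambda/(1-\lambda))}=e^{-N(\sqrt y-\sqrt a)^2}.$$
Take $\sqrt y=\sqrt a+\sqrt\epsilon$. With probability at least $1-\delta/2$,
$$\sqrt{L_N(\hat x,\hat\alpha)}\le\sqrt y+\sqrt{1/N}\le\sqrt{ep^*}+2.1\sqrt\epsilon<1.\tag{8}$$
In particular, $\hat\alpha\succ\mathbf 0$. Let $\hat m$ denote its margins.

**Transfer to the population.** We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets induces at most $\Pi$ subsets of any $2N$ points. Then, with probability at least $1-\delta'$, every set $A$ in the class satisfies
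$$P(A)-P_N(A)\le2\sqrt{P(A)\,\frac{\ln\Pi+\ln(4/\delta')}{N}},$$
where $P_N$ is the empirical distribution.

Complements of upper orthants have $\Pi\le(2N+1)^K$. Take $\delta'=\delta/2$ and let $p_N$ be the empirical failure rate. Solving the quadratic inequality gives $\sqrt{p(z)}\le\sqrt{p_N(z)}+2\sqrt\epsilon$ for all $z$.

Now apply the triangle inequality in $L^2[-1,1]$, identity (1) for the empirical distribution, and (8):
$$\Big(\int_{-1}^1p(\hat x+t\hat m)\,dt\Big)^{1/2}\le\sqrt{L_N(\hat x,\hat\alpha)}+2\sqrt{2\epsilon}\le\sqrt{s_N}.$$
Lemma 11 completes the proof. □

### A.5. Stationary Points

When $X$ has a density, ties between hinge terms have probability zero, so $\ell$ is differentiable by dominated convergence. A point that is optimal in each block separately is then stationary, as claimed in §3.4. The proof below does not require a density.

*Proof of Theorem 7.* Let $G(t)=p(x+tm)$. The margins can be scaled up or down, so Lemma 10(a) gives $\sigma=G(1)\le1$. The inequality $\sigma(1-\sigma)\le S^*$ is trivial unless $S^*<\sigma<1$, so assume this and fix $s\in(S^*,\sigma)$.

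By Lemma 10(b), there are $\bar x\in\mathcal X$ and $\bar m\succ\mathbf 0$ such that $\bar G(t)=p(\bar x+t\bar m)$ satisfies $\int_{-\infty}^1\bar G\le s$ and $\bar G(1)\le s$. Thus both $G$ and $\bar G$ are at most $\sigma$ on $(-\infty,1]$.

Put $\rho=-\ln(1-\sigma)/\sigma$. Comparing a convex and a concave function with their chords gives, for $v\in[0,\sigma]$,
$$-\ln(1-v)\le\rho v,\qquad-(1-v)\ln(1-v)\ge(1-\sigma)\rho v.\tag{9}$$
Let $(x_\tau,m_\tau)=(1-\tau)(x,m)+\tau(\bar x,\bar m)$ for $\tau\in(0,1)$. For $t\le1$,
$$\begin{aligned}p(x_\tau+tm_\tau)&\overset{(a)}\le1-(1-G)^{1-\tau}(1-\bar G)^{\tau}\\&\overset{(b)}\le G+\tau(1-G)\ln\frac{1-G}{1-\bar G}\\&\overset{(c)}\le G+\tau\rho\big(\bar G-(1-\sigma)G\big).\end{aligned}$$
Here (a) is log-concavity of $1-p$, (b) uses $e^v\ge1+v$, and (c) uses (9). Integrating over $t\le1$ yields
$$\ell(x_\tau,m_\tau)\le\sigma+\tau\rho\big(s-\sigma(1-\sigma)\big).$$
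Stationarity forces $s\ge\sigma(1-\sigma)$. Letting $s\downarrow S^*$ proves $\sigma(1-\sigma)\le S^*$, and Theorem 3 gives $S^*\le ep^*$.

If $\sigma>1/2$, then $1-\sigma\le2S^*$. If $\sigma\le1/2$, then $\sigma\le2S^*$, so $\sigma\le S^*+\sigma^2\le S^*+4(S^*)^2$. In this case Lemma 11 gives $p(x)\le\psi(\sigma)=\sigma/2+O(\sigma^2)$, which implies the last claim. □

### A.6. Sum Aggregation & Convex Cost Features

*Proof of Theorem 8.* The slopes in $S^\Sigma$ are optimized separately. Applying Theorem 3 to each feature gives
$$S(x)\le S^\Sigma(x)\le e\sum_kP(X_k<x_k)\le eK\,p(x).$$
So $S(\hat x^\Sigma)\le eKp^*<1$, and Theorem 3 gives the upper bound.

For the lower bound, take the task from the proof of Theorem 4 and include $K-1$ copies of its first feature. The two available behaviors and their failure rates are unchanged. Now
$$S^\Sigma(x^{(1)})\ge(K-1)(1-\zeta)eq,\qquad S^\Sigma(x^{(2)})=s.$$
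For any $s\in(2q,e(K-1)q)$ and small $\varepsilon$, we have $p^*=q$, and the unique minimizer is $x^{(2)}$. Its failure rate is $\psi(s)$. □

*Proof of Theorem 9.* **Upper bound.** Write $p=p(x)$. We may assume $p<1$. Each $F_k(u)=P(f_k(\tilde\xi)<u)$ is log-concave, because the set $\{(\xi,u):f_k(\xi)<u\}$ is convex. Let $p_k=F_k(x_k)\le p$.

If $p_k>0$, then $\ln F_k$ is finite near $x_k$ and has a supergradient there. The supergradient is positive, because $F_k$ tends to $1>p_k$. Let $m_k$ be its reciprocal. If $p_k=0$, let $m_k=0$. In both cases, $F_k(x_k+tm_k)\le p_ke^t$ for all $t$.

For $t\le0$, we use monotonicity and a union bound over features. For $t>0$, we apply the union bound only to the events $\{x_k\le X_k<x_k+tm_k\}$. This gives
$$p(x+tm)\le\begin{cases}p\,\min(1,Ke^t),&t\le0,\\ p\,\big(1+K(e^t-1)\big),&t>0.\end{cases}$$
By (3), for every $r>0$,
$$S(x)\le\ell(x,rm)=\frac1r\int_{-\infty}^rp(x+tm)\,dt\le p\cdot\frac{1+\ln K+r+K(e^r-1-r)}{r}.$$
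Minimizing over $r$ gives $C_K$. The choice $r=\sqrt{2\ln K/K}$ shows that $C_K\le(1+o(1))\sqrt{2K\ln K}$.

**Lower bound.** Let $\tilde\xi=(Z_1,\dots,Z_K)$, where the $3-Z_k$ are independent standard exponential variables. For $M>0$, define the nonnegative convex features
$$f_k(z)=M+\max\Big\{-M,\ z_k,\ M\max_{j\ne k}z_j\Big\},$$
and let $x=\mathbf f(\mathbf 0)=(M,\dots,M)$. Then $P(X_k=x_k)=0$ for all $k$. Failure occurs exactly when all $Z_j<0$, so $p=p(x)=e^{-3K}$.

Let $V=\min_k(X_k-M)$ and $G(t)=P(V<t)$. For $0\le t\le3$, the event $\{V<t\}$ contains the failure event. It also contains the $K$ events $\{0\le Z_k<t,\ Z_j<0\text{ for all }j\ne k\}$. All of these are disjoint, so
$$G(t)\ge p\big(1+K(e^t-1)\big)\ge p(1+Kt).$$

Define $H$ by $\int_{-\infty}^0G=\mathbb E[-V]_+=pH$. Conditional on failure, the $-Z_k$ are independent standard exponential variables, and $-V$ increases to their maximum as $M\to\infty$. Therefore $H$ increases to $H_K\le K$.

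The function $L(x,\cdot)$ is convex and invariant under permutations, so it suffices to consider equal slopes $\alpha_k=1/r$. For these, $L=r^{-1}\int_{-\infty}^rG$. If $r\le3$, then
$$L\ge p\Big(\frac Hr+1+\frac{Kr}2\Big)\ge p\big(1+\sqrt{2KH}\big).$$
If $r>3$ or $\alpha=\mathbf 0$, then since $G$ is nondecreasing and at most one,
$$L\ge\frac13\int_0^3G\ge p\Big(1+\frac{3K}2\Big)\ge p\big(1+\sqrt{2KH}\big).$$
Letting $M\to\infty$ completes the proof. □

## B. Stochastic Policies & a Conditional Grünbaum Inequality

Suppose the imitator's feature vector $Y$ is random, has a log-concave law, and is independent of the log-concave demonstrations. Then $X-Y$ satisfies Definition 1. Applying Theorem 3 to $X-Y$ at $x=\mathbf 0$ compares the expected max-aggregated subdominance of a rollout with the probability that the rollout fails to dominate. The guarantee (2) therefore holds over any class of such policies.

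Balanced margins also give a maximal inequality in every dimension.

**Corollary 12.** *Let $X$ have a log-concave law on $\mathbb R^n$, let $A$ be closed and convex, and let $(\mathcal F_j)_{j\ge0}$ be any filtration. Then*
$$P\big(\mathbb E[X\mid\mathcal F_j]\notin A\text{ for some }j\big)\le e\,P(X\notin A).$$

For the trivial filtration, this is Grünbaum's inequality for log-concave measures, whose constant is optimal.

*Proof.* We may assume $P(X\notin A)<1$. Write $A$ as a countable intersection of half-spaces $\{g_k\ge0\}$, with each $g_k$ affine. By monotone convergence, it suffices to treat finitely many.

Discard each $g_k$ with $g_k(X)\ge0$ almost surely, since the conditional means also satisfy that constraint almost surely. If none remain, the claim is trivial. Otherwise, the remaining variables $g_k(X)$ are nonconstant and jointly log-concave, so Theorem 2 provides margins $m$ for them at $\mathbf 0$. These margins are positive, because $m_k=0$ would force $P(g_k(X)<0)=0$.

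The function $\phi(z)=\max_k[1-g_k(z)/m_k]_+$ is convex, and it exceeds one wherever a remaining constraint is violated. By (1) and Theorem 2, $\mathbb E\phi(X)\le e\,P(X\notin A)$. By Jensen's inequality, $\phi(\mathbb E[X\mid\mathcal F_j])$ is a nonnegative submartingale with expectations at most $\mathbb E\phi(X)$. Doob's maximal inequality gives the result. □
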